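\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qn}{\widetilde{Q}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cen}{\operatorname{cen}}

\title{\textbf{Two Sharp Thresholds for Reconstructing a Bounded-Degree\\ Directed Tree from Path Queries with Persistent Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of a directed rooted tree of $n$ nodes and node degree at most $d$ from path queries with \emph{persistent} noise. Each answer is flipped independently with a known probability $\varepsilon<1/2$, and asking again returns the same answer. The goal is to recover the ancestor sets with vanishing average relative error. For fixed $d\ge3$ and $\varepsilon$, we find two sharp thresholds in the parameter
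\[
\kappa=\frac{(1-2\varepsilon)\ln\frac{1-\varepsilon}{\varepsilon}}{\ln(d-1)}.
\]
If $\kappa>1$, then $n(\ln n)^{\O(1)}$ queries suffice for every tree. If $\kappa<1$, then even all $n^2$ answers are insufficient in the worst case. For \emph{deep} trees, where all but $n/\ln n$ nodes have at least $\ln^3n$ ancestors, recovery remains possible at every noise level. Its query complexity lies between $n^{3-2\kappa-o(1)}$ and $n^{(5-4\kappa)/(2-\kappa)+o(1)}$ for $1/2<\kappa<1$, and is $n^{2-o(1)}$ for $\kappa\le1/2$.
\end{abstract}

\section{Introduction}

Many hierarchies can only be observed by testing whether one object descends from another. The objects may be genes in a regulatory cascade, or versions of a document. Such tests make mistakes, and often the mistake belongs to the pair being tested. For instance, a program that wrongly decides that one document was derived from another will make the same decision when it is run again. Repetition is then useless, and errors must be corrected by testing other pairs. We ask how much noise of this kind can be tolerated, and when one can avoid testing all $n^2$ pairs.

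Wang and Honorio~\cite{WH} introduced \emph{path queries}, which report whether there is a directed path between two given nodes. They reconstruct a directed rooted tree of $n$ nodes and node degree at most $d$ with $\O(dn\log^2n)$ expected queries. The bound was lowered to $\O(n\log n)$ for fixed $d$ in~\cite{AGMO}, and to $\O(dn\log n)$ in~\cite{RY}. Almost-trees and multitrees were studied in~\cite{JR,AG}. Wang and Honorio also give a $\O(dn\log^3n)$ algorithm for noisy queries. It takes a majority vote over independent repetitions of each query, so it does not apply to persistent noise. Independent errors in ordinal queries for hierarchical clustering were treated in~\cite{EK}.

The closest work on persistent noise is that of Braverman and Mossel~\cite{BM} on total orders, that is, trees consisting of one directed path. For every fixed $\varepsilon<1/2$, they place each element within $\O(\log n)$ positions of its rank by using $\O(n\log n)$ comparisons. Faster algorithms appear in~\cite{GLLP}, and flat clustering under persistent noise was studied in~\cite{MS}. Also close is the work of Arias-Castro, Cand\`es, Helgason and Zeitouni~\cite{ACHZ}, who detect one unusual path in a \emph{known} complete binary tree. Their Gaussian threshold is the point where the Kullback--Leibler divergence per node equals $\ln2$. The same competition between evidence and branching is familiar from the decoding of tree codes~\cite{Gallager}, and it underlies our first threshold. In our problem, however, the tree has an arbitrary unknown shape, and the nodes that carry the evidence must themselves be found from noisy answers.

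We show that, unlike sorting, tree reconstruction changes its query exponent with the noise level. Let $\kappa$ be the divergence between the two answer distributions, divided by $\ln(d-1)$. For fixed and known $d\ge3$ and $\varepsilon$, the table gives the number of queries needed to recover the ancestor sets with vanishing average relative error.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Noise level & All trees & Deep trees (Definition~\ref{def:deep})\\\hline
$\kappa>1$ & $n(\ln n)^{\O(1)}$ & $n(\ln n)^{\O(1)}$\\
$1/2<\kappa<1$ & impossible & between $n^{3-2\kappa-o(1)}$ and $n^{(5-4\kappa)/(2-\kappa)+o(1)}$\\
$\kappa\le1/2$ & impossible & $n^{2-o(1)}$
\end{tabular}
\end{center}
Both exponents in the middle row lie strictly between $1$ and $2$. For $d=3$, the thresholds are at $\varepsilon\approx0.223$ and $\varepsilon\approx0.298$.

Thus a near-linear number of queries reaches the same noise threshold as the full table of answers. For deep trees, a polynomial saving over the full table is possible exactly when $\kappa>1/2$. When $\kappa>1$, our algorithm computes the ancestor sets in polynomial time. These sets can be rounded to a tree without further queries, although we do not give an efficient rounding procedure.

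\section{Preliminaries}

Let $T$ be a directed rooted tree on a known set $V$ of $n$ nodes. The degree of each node (indegree plus outdegree) is at most $d$. We write $u\preceq x$ if $u=x$ or there is a directed path from $u$ to $x$, and $u\prec x$ if moreover $u\ne x$. The ancestor and descendant sets are
\[
A(x)=\{u:u\preceq x\},\qquad D(u)=\{x:u\preceq x\}.
\]
The path query $Q(u,x)$ equals $1$ if $u\preceq x$, and $0$ otherwise.

\begin{definition}
A \emph{persistent noisy path query} returns $\Qn(u,x)$, where the table $\Qn$ is drawn once, by flipping each entry of $Q$ independently with probability $\varepsilon\in(0,1/2)$. We call $u$ the \emph{row} and $x$ the \emph{column} of the entry.
\end{definition}

Throughout, $d\ge3$ and $\varepsilon$ are fixed and known, and $n$ is sufficiently large. Hidden constants may depend on all fixed parameters. We put
\[
b=d-1,\qquad \lambda=\ln\frac{1-\varepsilon}{\varepsilon},\qquad
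\kappa=\frac{(1-2\varepsilon)\lambda}{\ln b},\qquad L=\ln n.
\]
An event holds \emph{with overwhelming probability} if it fails with probability $n^{-\omega(1)}$. Inside the algorithm, we add an artificial parent $o\notin V$ to the root. Entries in row $o$ and on the diagonal have known true values, so the algorithm can simulate them. The node $o$ is ignored when measuring errors.

Exact reconstruction is impossible, since exchanging two adjacent nodes of a directed path changes only two entries of $Q$. We therefore measure relative error.

\begin{definition}
The \emph{loss} of estimated ancestor sets $\Ah(x)\subseteq V$ is
\[
\frac1n\sum_{x\in V}J\big(A(x),\Ah(x)\big),\qquad\text{where } J(F,F')=\frac{|F\sd F'|}{|F\cup F'|}.
\]
\end{definition}

The Jaccard distance $J$ is a metric~\cite{LW}. Hence, replacing $\Ah$ by the ancestor sets of a nearest tree of degree at most $d$ at most doubles the loss. All our query bounds therefore remain valid when the output must be a tree.

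\begin{definition}\label{def:deep}
A tree is \emph{deep} if at most $n/L$ nodes $x$ have $|A(x)|<L^3$.
\end{definition}

As in~\cite{WH}, we divide the tree by cutting edges, and we borrow the word ``bag'' for the pieces.

\begin{definition}
A \emph{bag} is a set $B=D(z_0)\setminus\bigcup_{i=1}^rD(z_i)$, where $z_1,\dots,z_r$ are pairwise incomparable proper descendants of $z_0$. The nodes $z_0,\dots,z_r$ form its \emph{boundary}, and $z_0$ is its \emph{top}.
\end{definition}

A bag is a connected subtree. We also use the standard \emph{centroid decomposition} of a tree $Z$: remove a node that leaves components of at most half the size, and recurse on the components. Let $\cen(z)$ consist of the nodes removed from the successive components containing $z$, including $z$ itself. Then $|\cen(z)|\le1+\log_2|Z|$, and the path between any $w$ and $z$ contains a node of $\cen(w)\cap\cen(z)$.

Our algorithm loses a few nodes as it proceeds. The first lemma says that random losses barely affect the growth rate of the tree.

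\begin{lemma}\label{lem:growth}
Fix $0<\beta<1/b$. Let $F$ contain each node independently with probability at most $p=o(1)$. With overwhelming probability, every $v\in V\cup\{o\}$ satisfies
\[
\sum_{w\in V\cup\{o\}}\beta^{|(A(v)\sd A(w))\setminus F|}\le L^2.
\]
\end{lemma}

The second lemma handles sets in which we can afford to query all pairs. It holds for every $\varepsilon<1/2$, and uses exhaustive search over small samples, in the spirit of~\cite{AKK}.

\begin{lemma}\label{lem:finish}
Fix $x\in C\subseteq V$ and $N\ge\max\{|C|,2\}$. Algorithm~\ref{alg:finish} uses only entries in $C\times C$ and takes $N^{\O(\ln N)}$ time. With probability at least $1-N^{-3}$, its output differs from $A(x)\cap C$ in $\O(\ln^2N)$ nodes.
\end{lemma}

All proofs are in Appendix~\ref{sec:proofs}.

\section{Algorithm}

A single column is too noisy to tell us which bag contains a node. We therefore keep a set $C$ of \emph{candidates} for each bag $B$. It contains most of $B$, but may contain many more nodes from outside $B$. The bags at one level of the recursion are disjoint, while their candidate sets may overlap.

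\begin{definition}
A \emph{cluster} consists of the boundary $z_0,\dots,z_r$ of a bag $B$, a candidate set $C\subseteq V$, a set $H$ of recorded ancestors of $z_0$, and sets $U_1,\dots,U_r$, where $U_i$ marks the ancestors of $z_i$ in $B\cap C$.
\end{definition}

Algorithm~\ref{alg:main} starts from one cluster with $C=V$, and applies Algorithm~\ref{alg:split} level by level. Appendix~\ref{sec:algorithms} gives the pseudocode and parameters. Each split has three steps.

\paragraph{Comparing rows.}
Define
\[
g(u,v)=|B\cap C\cap D(u)\cap D(v)|,\qquad g(u)=g(u,u),\qquad
\Delta(u,v)=g(u)+g(v)-2g(u,v).
\]
Thus $\Delta(u,v)$ counts the nodes of $B\cap C$ in $D(u)\sd D(v)$. For a \emph{set} $U$ of rows, let
\[
Y_U(y)=\prod_{u\in U}\frac{\Qn(u,y)-\varepsilon}{1-2\varepsilon}.
\]
Its mean is $\prod_{u\in U}Q(u,y)$. We sample a set $S\subseteq C$ at rate $q$, and compute
\begin{equation}\label{eq:estimate}
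\gh(u,v)=\frac1q\sum_{y\in S}\Big(Y_{\{u,v,z_0\}}(y)-\sum_{i=1}^rY_{\{u,v,z_i\}}(y)\Big).
\end{equation}
Candidates outside $B$ contribute zero in expectation, so we do not need to know which ones they are. We obtain $\gh(u)$ and $\widehat\Delta$ from $\gh$ by the formulas above.

\paragraph{Cutting the bag.}
Let $s$ be the target size of the new bags. We greedily choose a \emph{net} $Z$ of rows at estimated distance at least $s$ from each other. Write
\begin{equation}\label{eq:order}
u\lhd v\quad\text{if}\quad \gh(u,v)\ge s/4\ \text{ and }\ \gh(u)-\gh(u,v)\ge s/4.
\end{equation}
When the estimates are accurate, $u\lhd v$ implies $u\prec v$, and the two relations coincide on $Z$. They organize $Z$ into a \emph{net tree}. Each $z\in Z$ defines a bag $B_z$, whose boundary consists of $z$ and its net children.

\paragraph{Filtering the candidates.}
For $c,z\in Z$, let
\begin{equation}\label{eq:signposts}
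P^+(c,z)=\big\{u\in C:\ u\lhd z,\text{ and either }\gh(u,c)<s/4\text{ or }e\lhd u\text{ for a net child }e\text{ of }c\big\}.
\end{equation}
These rows reach every node of $B_z$ and no node of $B_c$. The \emph{test} $P(c,z)$ consists of the rows of $P^+(c,z)$, labeled $1$, and the rows of $P^+(z,c)$, labeled $0$. If there are more than $\lceil\log_2n\rceil$ such rows, we keep only that many. The \emph{signposts} of $z$ are the rows of the tests $P(c,z)$ with $c\in\cen(z)$. A node becomes a candidate for $B_z$ if, in each of these tests, its column contradicts the labels at a rate not much larger than $\varepsilon$.

The centroid decomposition lets us use very few tests, so that each can be strict without rejecting many members of $B_z$. A node on the wrong side of a test with $m$ rows then passes with probability roughly $b^{-\kappa m}$. On the other hand, at most roughly $b^m$ bags lie within $m$ signposts of a centroid. For $\kappa>1$ the first effect dominates, and false candidates do not accumulate.

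The recursion stops at candidate sets of polylogarithmic size, to which we apply Lemma~\ref{lem:finish}. One additional split tells almost every node which final cluster is its own.

\begin{theorem}\label{thm:main}
Let $\kappa>1$. For every directed rooted tree of $n$ nodes and node degree at most $d$, Algorithm~\ref{alg:main} with $\gamma=0$ asks at most $n(\ln n)^{\O(1)}$ persistent noisy path queries, takes polynomial time, and returns ancestor sets of expected loss $\O((\ln\ln n)^2/\ln n)$.
\end{theorem}

\section{Lower Bounds and Extensions}

\subsection{The Threshold for Arbitrary Trees}

The threshold in Theorem~\ref{thm:main} cannot be improved by asking more queries.

\begin{theorem}\label{thm:impossible}
Let $\kappa<1$. For every randomized algorithm, even one given the whole table $\Qn$, some tree of $n$ nodes and node degree at most $d$ causes expected loss $\Omega(1)$.
\end{theorem}

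\subsection{Deep Trees Beyond the Threshold}

Theorem~\ref{thm:impossible} relies on nodes with only logarithmically many ancestors. For a deep tree, Lemma~\ref{lem:finish} with $C=V$ gives expected loss $\O(1/\ln n)$ from $n^2$ queries, at every noise level. It remains to decide how many of these queries are needed.

When $\kappa<1$, a typical bag of size $s$ has up to about $s(n/s)^{1-\kappa}$ candidates. The estimator~\eqref{eq:estimate} remains useful until this number approaches $s^2$. At that point we query all pairs of candidates, and let each node choose among its clusters by a score.

\begin{theorem}\label{thm:deep}
Let $1/2<\kappa\le1$ and fix $\delta>0$. For a suitable $\gamma>0$, Algorithm~\ref{alg:main} asks at most
\[
n^{\frac{5-4\kappa}{2-\kappa}+\delta}
\]
queries, takes $n^{\O(\ln n)}$ time, and has expected loss $\O(1/\ln n)$ on every deep tree of $n$ nodes and node degree at most $d$.
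\end{theorem}

\subsection{Negative Results for Deep Trees}

To see where the second threshold comes from, hang a chain from each of the $m$ leaves of a complete $b$-ary tree. About $nm^{-\kappa}$ nodes look as if they belonged below a given leaf. Comparing all pairs of these nodes, for each leaf, costs $n^2m^{1-2\kappa}$ queries. This is a saving only when $\kappa>1/2$. We prove that adaptivity cannot avoid this obstacle, and that with fewer queries almost nothing is recovered.

\begin{theorem}\label{thm:lower}
Let $\kappa<1$ and fix $\delta>0$. Suppose a randomized algorithm asks at most
\[
n^{\min\{2,\,3-2\kappa\}-\delta}
\]
queries in expectation on every deep tree of $n$ nodes and node degree at most $d$. Then its expected loss on some such tree is $1-o(1)$.
\end{theorem}

\section{Concluding Remarks}

We have located both thresholds, but not the exact exponent between them. Our two exponents agree at $\kappa=1/2$ and $\kappa=1$, and differ by less than $0.11$ in between. The critical case $\kappa=1$ for arbitrary trees is also open. It would be useful to round the ancestor sets to a tree in polynomial time, and to allow error probabilities that vary from pair to pair, for which~\eqref{eq:estimate} is no longer unbiased.

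\appendix

\section{Detailed Algorithms}\label{sec:algorithms}

The algorithm takes a constant $\gamma\in[0,1)$ with $\gamma>1-\kappa$. Fix $\alpha$ with $1/\kappa<\alpha<1/(1-\gamma)$. Then fix $a\in(\varepsilon,1/2)$ so close to $\varepsilon$ that
\[
\theta=\exp(-(1-2a)\lambda)\qquad\text{satisfies}\qquad\beta:=\theta^\alpha<1/b.
\]
This is possible because $\theta\to b^{-\kappa}$ as $a\to\varepsilon$. Define
\[
\nu=1-\alpha(1-\gamma),\quad t=\frac{\ln L}{a-\varepsilon},\quad
\Gamma=\exp(2\alpha\lambda t)L^{12},\quad R=\Gamma L^{10},\quad M=R^{2/\nu}.
\]
Here $0<\nu<1$, and $\Gamma,R,M$ are constant powers of $L$. At level $k$, the target size, candidate limit and sampling rate are
\[
s_k=\frac{n}{M^k},\qquad N_k=Rs_kM^{\gamma k},\qquad
q_k=\frac{L^8N_k}{s_{k+1}^2}=\frac{L^8RM^2M^{(1+\gamma)k}}{n}.
\]
Let $K$ be the largest $k$ with $q_k\le L^{-4}$. Then
\begin{equation}\label{eq:K}
n/L^{\O(1)}\le M^{(1+\gamma)K}\le n,\qquad K+1\le L,\qquad s_{K+1}\ge L^{12}.
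\end{equation}

\begin{algorithm}[H]
\caption{Reconstruct ancestor sets}\label{alg:main}
\begin{algorithmic}[1]
\STATE Level $0$ has one cluster, with $z_0=o$, $r=0$, $C=V$ and $H=\emptyset$.
\STATE For $k=0,\dots,K$, apply \textbf{Split cluster} to every cluster of level $k$. The resulting children form level $k+1$.
\STATE Let $N=N_K$ if $\gamma=0$, and $N=n$ otherwise.
\STATE For each cluster of level $K$ and each $x\in C$, let $F_x\leftarrow$ \textbf{Find local ancestors}$(C,x,N)$. The cluster \emph{proposes} $H\cup F_x$ for $x$.
\IF{$\gamma=0$}
\STATE Let $\Ah(x)$ be the proposal of any level-$K$ cluster that has a child with $x$ as a candidate.
\ELSE
\STATE Give each proposal the score $|F_x|+|H|\overline Y$, where $\overline Y$ is the average of $2Y_{\{u\}}(x)-1$ over $\lceil L^4\rceil$ independent uniform samples $u\in H$. (Take $\overline Y=0$ if $H=\emptyset$.)
\STATE Let $\Ah(x)$ be a proposal for $x$ of largest score.
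\ENDIF
\STATE \textbf{Output:} the sets $\Ah(x)$, with $\Ah(x)=\{x\}$ when no proposal was available.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Split cluster}\label{alg:split}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a cluster of level $k$. Put $s=s_{k+1}$ and $q=q_k$.
\STATE Put each node of $C$ in $S$ independently with probability $q$. Query $(C\cup\{z_0,\dots,z_r\})\times S$, and compute $\gh$ on $(C\cup\{z_0\})^2$ by~\eqref{eq:estimate}.
\STATE Start with $Z=\{z_0\}$. While some $u\in C$ has $\gh(u)\ge s$ and $\widehat\Delta(u,z)\ge s$ for all $z\in Z$, add $u$ to $Z$.
\STATE Build the net tree from~\eqref{eq:order}, its centroid decomposition, and the tests from~\eqref{eq:signposts}.
\STATE For each $i=1,\dots,r$, mark the lowest net node in $U_i\cup\{z_0\}$ as \emph{mixed}.
\FOR{each $z\in Z$ that is not mixed}
\STATE $H_z\leftarrow\{u\in C:\gh(u,z)\ge s/4\text{ and }\gh(u)-\gh(u,z)\ge s/8\}$.
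\STATE Let $C_z$ be $C$ without $S$, $H_z$ and the signposts of $z$.
\STATE Remove $y$ from $C_z$ if, for some $c\in\cen(z)$, the entry $\Qn(u,y)$ differs from the label of $u$ for more than $a|P(c,z)|+t$ rows $u\in P(c,z)$.
\STATE If $|C_z|\le N_{k+1}$, output a child cluster with the boundary of $B_z$, candidates $C_z$, recorded set $H\cup H_z$, and marks $\{u\in C:\gh(u,e)\ge s/4\}$ for each net child $e$ of $z$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Find local ancestors}\label{alg:finish}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $C$, $x\in C$ and $N$. Query $C\times C$, and put $m=\lceil10\ln N/(1-2\varepsilon)^2\rceil$.
\STATE For each $S\subseteq C\setminus\{x\}$ of size $m$, let $F_S=\{u\in C:\sum_{y\in S}\Qn(u,y)>m/2\}$.
\STATE \textbf{Output:} among $\emptyset$ and the sets $F_S$, a set $F$ minimizing $|F\sd\{u\in C:\Qn(u,x)=1\}|$.
\end{algorithmic}
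\end{algorithm}

Answers are stored, so no pair is queried twice. The algorithm stops with an arbitrary output if $\lhd$ fails to define a net tree rooted at $z_0$, or if it is about to exceed the query bound of Lemma~\ref{lem:levels}(i). We analyze it without this stopping rule, and show that with overwhelming probability the rule is never used.

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:growth}}

\begin{proof}
Adding $o$ increases the largest of the sums by at most $1$, so it suffices to obtain the bound $L^2-1$ in $T$. Give the edge above $u$ weight $1$ if $u\in F$, and weight $\beta$ otherwise. The term for $w$ is the product of the weights on the undirected path from $v$ to $w$.

Orient all edges away from $v$. For an edge $i$ of weight $\omega_i$, define $W_i=\omega_i(1+\sum_jW_j)$, where $j$ ranges over the at most $b$ edges that follow $i$. Fix $\tau>0$ with $\beta(\tau+b)<1$. We claim that $\E\exp(\tau W_i)\le\exp(1)$. By induction and independence,
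\[
\E\exp\Big(\tau\big(1+\textstyle\sum_jW_j\big)\Big)\le\exp(\tau+b).
\]
Jensen's inequality now gives
\[
\E\exp(\tau W_i)\le\exp(\beta(\tau+b))+p\exp(\tau+b)\le\exp(1)
\]
for large $n$. The sum in the lemma is $1$ plus at most $d$ independent variables $W_i$. It exceeds $L^2-1$ with probability $\O(\exp(-\tau L^2))$. A union bound over $v$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:finish}}

\begin{proof}
Call $|F\sd(A(x)\cap C)|$ the error of $F$. If $x$ has fewer than $m$ proper ancestors in $C$, then $\emptyset$ has error at most $m$. Otherwise, let $S$ consist of the $m$ lowest ones. Every $u\in C\setminus(S\cup\{x\})$ satisfies $Q(u,y)=Q(u,x)$ for all $y\in S$. By Hoeffding's inequality, its majority vote is wrong with probability at most $N^{-5}$. Thus, except with probability $N^{-4}$, the list contains a set $F^*$ of error $j^*\le m+1$.

The list is independent of column $x$, so we condition on it. Let $F$ have error $j\ge2(m+1)$. The observed distance of $F$ minus that of $F^*$ is a sum of at most $j+j^*$ independent signs, with mean $(1-2\varepsilon)(j-j^*)$. It is nonpositive with probability at most $\exp(-(1-2\varepsilon)^2j/12)$. The list has at most $N^m+1$ members. Therefore, for a sufficiently large constant $c$, a set of error above $c\ln^2N$ is selected with probability at most $N^{-4}$.
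\end{proof}

\subsection{Analysis of One Split}

A cluster of level $k$ is \emph{regular} if its boundary defines a bag $B$ and the following hold.
\begin{itemize}
\item[(R1)] $r+1\le L^3$, $|C|\le N_k$ and $|B\cap C|\le L^3s_k$.
\item[(R2)] $H\subseteq A(z_0)\setminus C$, and a node of $B\cap C$ lies in $U_i$ exactly when it is an ancestor of $z_i$.
\item[(R3)] Every $v\in B$ satisfies $\sum_{w\in B}\beta^{\rho(v,w)}\le L^2$, where $\rho(v,w)=|(A(v)\sd A(w))\cap C|$.
\end{itemize}
The initial cluster is regular. A split is \emph{accurate} if all its estimates satisfy $|\gh(u,v)-g(u,v)|\le s/100$. The \emph{type} $w(y)$ of a candidate $y$ is the net node whose bag contains $y$, or $z_0$ if $y\notin D(z_0)$.

\begin{lemma}\label{lem:split}
An accurate split of a regular cluster has the following properties.
\begin{enumerate}
\item[(a)] $Z\subseteq B$, the relations $\lhd$ and $\prec$ agree on $Z$, and $|Z|\le1+3|B\cap C|/s$.
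\item[(b)] Each $c\in Z$ has $\O(L^2)$ net children, and $|B\cap C\cap B_c|=\O(L^2s)$.
\item[(c)] If $z$ is not mixed, then $B_z\subseteq B$. The nodes of $C\setminus B$ have at most $r+1$ types. Every child cluster satisfies (R1) and (R2).
\item[(d)] The signposts of $z$ lie outside $B_z$ and its boundary. If $y\in C\cap B_z$, or $y\in(C\cap A(z))\setminus H_z$, then $y$ is neither in $H_z$ nor a signpost of $z$, and $Q(u,y)$ equals the label of every signpost $u$ of $z$.
\item[(e)] If $c$ lies on the net path from $w(y)$ to $z$, then $Q(u,y)$ differs from the label of every $u\in P(c,z)$.
\item[(f)] Every $c\in Z$ satisfies $\sum_{z\in Z}\beta^{|P(c,z)|}=\O(L^{10})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Descendant sets are nested or disjoint. If $u\lhd v$, then $D(u)$ meets $D(v)$ and is not contained in it, so $u\prec v$. For the same reason, $H_z$ consists of proper ancestors of $z$.

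\emph{(a)} Every net node $z\ne z_0$ has $g(z)\ge0.9s$, and distinct net nodes are at $\Delta$-distance at least $0.9s$. So $D(z)$ meets $B$ without containing it, which implies $z\in B$. These two bounds also show that $z\prec z'$ implies $z\lhd z'$ on $Z$. If $|Z|>1$, every net node with at most one net child has $|B\cap C\cap B_z|\ge0.9s$. At least half of the net nodes are of this kind, and their bags are disjoint.

\emph{(b)} Give weight $1$ to each node of $B\cap C\cap B_c$, and weight $s/2$ to each net child of $c$. Let $\mu(u)$ be the total weight in $D(u)$, and let $W=\mu(c)$. We need $W=\O(L^2s)$.

No $u\in B\cap C\cap B_c$ can satisfy $3s\le\mu(u)\le W-3s$. Indeed, such a node has $g(u)\ge\mu(u)\ge3s$. For a net node $z\preceq c$, it has $\Delta(u,z)\ge W-\mu(u)\ge3s$. For any other net node $z$, the set $D(z)$ misses $D(c)$ or lies below one net child of $c$, so $\Delta(u,z)\ge\mu(u)-s/2\ge2s$. The algorithm could therefore have added $u$ to $Z$.

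Let $v$ be a lowest node of $\{c\}\cup(B\cap C\cap B_c)$ with $\mu(v)>W-3s$. Consider the highest weighted nodes $w$ strictly below $v$. Each has $\mu(w)<3s$. Each also has $\rho(v,w)=1$, since a candidate strictly between $v$ and $w$ would be weighted. By (R3) there are at most $L^2/\beta$ of them. Hence $W-3s<1+3sL^2/\beta$.

\emph{(c)} For $i\ge1$, no net node lies in $D(z_i)$. Thus $D(z_i)$ lies in the bag of the lowest net ancestor of $z_i$, which is marked as mixed by (R2). This proves the first two claims. Property (R1) for a child follows from (b) and the size check. For (R2), recall that $H_z\subseteq A(z)$. Also, for $u\in B_z\cap C$ and a net child $e$ of $z$, we have $g(u,e)\ge0.9s$ if $u\prec e$, and $g(u,e)=0$ otherwise.

\emph{(d)} Let $u\in P^+(c,z)$. Since $g(u)=g(u,z_0)$, we have $z\ne z_0$. Consequently $g(u)$ and $g(c)$ are both at least $0.9s$. The second condition in~\eqref{eq:signposts} therefore implies that $u$ is incomparable with $c$, or strictly below a net child of $c$. Together with $u\prec z$, this shows that $u$ reaches all of $B_z$ and none of $B_c$. It also shows that $u$ lies outside both bags and their boundaries. This settles all claims except those about an ancestor $y\notin H_z$ of $z$.

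A signpost labeled $0$ does not reach $z$, and hence does not reach $y$. A signpost $u$ labeled $1$ belongs to $H_z$ and has $g(u)-g(z)\ge0.23s$. If such a signpost exists, then $g(y,z)=g(z)\ge0.9s$, so $y\notin H_z$ gives $g(y)-g(z)<0.15s$. Both $u$ and $y$ are ancestors of $z$, and therefore $u\prec y$.

\emph{(e)} The undirected path from $y$ to $z$ passes through $B_c$. Along a path in $T$, the value $Q(u,\cdot)$ changes at most once, namely at the edge above $u$. It changes between $B_c$ and $z$, so its value at $y$ is its value on $B_c$.

\emph{(f)} We claim that there are net nodes $e,f$, within net distance $2$ of $c,z$ respectively, such that
\begin{equation}\label{eq:contain}
(A(e)\sd A(f))\cap C\subseteq P^+(c,z)\cup P^+(z,c).
\end{equation}
Let the net path from $c$ to $z$ have $j$ edges, with lower endpoints $e_1,\dots,e_j$. If $j\le2$, take $e=f=c$. Otherwise take $e=e_2$ and $f=e_{j-1}$. By symmetry, it suffices to consider $u\in C$ with $u\preceq f$ and $u\not\preceq e$.

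Edge $j-1$ descends, since otherwise $f\preceq e$. Thus $u\preceq f\prec z$, and the separation of net nodes gives $u\lhd z$. There are three cases.
\begin{itemize}
\item If the first edge descends, then $e_1\prec e\prec u\prec z$, so $e_1\lhd u$.
\item If the first edge ascends and the second descends, then $u$ lies below the net sibling $e$ of $c$, so $g(u,c)=0$.
\item If both ascend, then $c\in D(e)$ and $z\notin D(e)$. Hence $u$ is incomparable with $e$, and again $g(u,c)=0$.
\end{itemize}
In each case $u\in P^+(c,z)$, which proves~\eqref{eq:contain}.

Allowing for truncation, and using $\beta<1/2$, we obtain $\beta^{|P(c,z)|}\le\beta^{\rho(e,f)}+1/n$. By (b), there are $\O(L^4)$ choices of $e$, and each $f$ serves $\O(L^4)$ choices of $z$. Summing with (R3) proves (f).
\end{proof}

\subsection{Analysis of the Recursion}

The \emph{branch} of $x\in V\cup\{o\}$ starts at the initial cluster and repeatedly moves to the child whose bag contains $x$. We stop following it at an irregular cluster, at an inaccurate split, or when that child is not output. A node $x$ \emph{arrives} if its branch reaches a regular cluster of level $K+1$ with $x$ as a candidate.

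\begin{lemma}\label{lem:levels}
Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] With overwhelming probability, all clusters are regular, all splits are accurate, level $k$ has at most $4M^k$ clusters with disjoint bags, and at most $n^{1+3\gamma/(1+\gamma)}L^{\O(1)}$ queries are asked.
\item[(ii)] The expected number of nodes that do not arrive is $\O(n/L^3)$.
\item[(iii)] For $u,x\in V$ with $u\preceq x$, the probability that $x$ arrives and $u\notin H\cup C$ in the level-$K$ cluster of its branch is $\O(L^{-3})$.
\item[(iv)] Let $\gamma=0$. Call $y$ \emph{misled} if, for some level-$K$ cluster, $y\in C\setminus B$ and $y$ is a candidate of a child. The expected number of misled nodes is $\O(n/L^7)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Independence.} Fix one branch, and expose only the coins and entries used to compute its clusters. Each step exposes entries in the columns of $S$, and in the signpost rows of the chosen child. Both kinds of nodes are removed from that child's candidates. By Lemma~\ref{lem:split}(d), the signposts are not in its boundary either. Later boundaries use only its top and its candidates. We therefore have the following invariant.
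\begin{quote}
In the columns of the current set $C$, the only exposed entries lie in earlier signpost rows of this branch. These rows are outside $C$ and the current boundary.
\end{quote}
Conditional on the history of the branch, all other entries in those columns have their original independent distributions. Other branches may read the same entries, but we never condition on those branches.

\emph{Accuracy.} In a regular cluster, the invariant shows that~\eqref{eq:estimate} has mean $g(u,v)$. It is a sum of independent terms indexed by $y\in C$. Each has magnitude $\O(L^3/q_k)=\O(s/L^5)$, and the total variance is $\O(L^6N_k/q_k)=\O(s^2/L^2)$. By Bernstein's inequality and a union bound over $u,v$, the split is accurate with overwhelming probability. Also, $|S|\le2q_kN_k$ with overwhelming probability.

\emph{Tests.} Condition on the sample and on accurate estimates. Since $|Z|\le M^2$, each net node has at most $L$ tests. Consider a test with $m\ge1$ rows. If the true column agrees with all labels, Hoeffding's inequality bounds the failure probability by
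\[
\exp\big(-2((a-\varepsilon)m+t)^2/m\big)\le\exp(-8(a-\varepsilon)t)=L^{-8}.
\]
Thus a node covered by Lemma~\ref{lem:split}(d) fails some test of $z$ with probability at most $L^{-7}$.

If the true column disagrees with all labels, the number $X$ of observed disagreements is binomial with parameters $m$ and $1-\varepsilon$. Since $\E\exp(-2\lambda X)=\exp(-\lambda m)$, we get
\[
\P[X\le am+t]\le\exp(2\lambda t)\,\theta^m.
\]
This also holds for $m=0$. For $w,z\in Z$, choose $c\in\cen(w)\cap\cen(z)$ on the path between them, and put
\[
\pi(w,z)=\min\{1,\exp(2\lambda t)\,\theta^{|P(c,z)|}\}.
\]
By Lemma~\ref{lem:split}(e), we have $\P[y\in C_z]\le\pi(w(y),z)$. For fixed $z$, these events are independent over $y$. By Lemma~\ref{lem:split}(f),
\begin{equation}\label{eq:moment}
\sum_{z\in Z}\pi(w,z)^\alpha\le\exp(2\alpha\lambda t)\sum_{c\in\cen(w)}\sum_{z\in Z}\beta^{|P(c,z)|}\le\Gamma.
\end{equation}

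\emph{Part (i).} Along a fixed branch, a node of the next bag is lost only by being sampled or by failing a test. Given the past, the sampling events are independent and have probability at most $L^{-4}$. Given also the sample and estimates, the same is true of the test failures. At each of these two stages, enlarge the events using auxiliary randomness, so that every node has an independent event of probability exactly $L^{-4}$. Their conditional law does not depend on the past, so they are independent over all stages as well.

The lost nodes of the current bag are therefore contained in a set $F$ that includes nodes independently with probability at most $2L^{-3}$. A path between two nodes of a bag stays in that bag. Hence Lemma~\ref{lem:growth} gives (R3) throughout the branch with overwhelming probability, while Lemma~\ref{lem:split}(c) gives (R1) and (R2). A first irregular cluster or inaccurate split lies on the branch of that cluster's top. A union bound over the $n+1$ branches excludes both failures.

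The bags at each level are disjoint by Lemma~\ref{lem:split}(c). If $n_k$ counts the level-$k$ clusters reached by branches, Lemma~\ref{lem:split}(a) gives $n_{k+1}\le n_k+3M^{k+1}$. Thus $n_k\le4M^k$ always.

Since $q_kN_k=L^{\O(1)}M^{2\gamma k}$, the splits of level $k$ use at most
\[
M^kN_kM^{2\gamma k}L^{\O(1)}=nM^{3\gamma k}L^{\O(1)}
\]
queries. By~\eqref{eq:K}, the local estimates and scores use at most
\[
M^KN_K^2L^{\O(1)}=n^2M^{(2\gamma-1)K}L^{\O(1)}=nM^{3\gamma K}L^{\O(1)}
\]
queries. Finally, $M^K\le n^{1/(1+\gamma)}$.

\emph{Part (ii).} Fix an accurate split of a regular cluster. We first count the net nodes that produce no child. The expected size of $C_z$ is at most $I_z+O_z$, where
\[
I_z=\sum_{y\in B\cap C}\pi(w(y),z),\qquad O_z=N_k\pi^*(z),\qquad
\pi^*(z)=\max_{y\in C\setminus B}\pi(w(y),z).
\]
An empty maximum is zero. If $I_z,O_z\le N_{k+1}/8$, then $|C_z|\le N_{k+1}$ with overwhelming probability, by a Chernoff bound.

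Let $\alpha'=\max\{1,\alpha\}$. Jensen's inequality and~\eqref{eq:moment} give $\sum_zI_z^{\alpha'}\le\Gamma|B\cap C|^{\alpha'}$. We have $N_{k+1}\ge Rs_kM^{\gamma-1}$ and $\alpha'(1-\gamma)\le1$. So the number of $z$ with $I_z>N_{k+1}/8$ is at most
\[
\Gamma\big(8L^3M^{1-\gamma}/R\big)^{\alpha'}\le8M/L^7.
\]
The candidates outside $B$ have at most $L^3$ types, so
\begin{equation}\label{eq:outside}
\sum_z\pi^*(z)^\alpha\le L^3\Gamma.
\end{equation}
The number of $z$ with $O_z>N_{k+1}/8$ is therefore at most
\[
L^3\Gamma(8M^{1-\gamma})^\alpha=8^\alpha L^3\Gamma M/R^2=\O(M/L^7).
\]
At most $L^3$ further net nodes are mixed. With overwhelming probability, every split thus discards $\O(M/L^7)$ bags. By Lemma~\ref{lem:split}(b), the number of nodes lost in this way at level $k$ is at most
\[
4M^k\cdot\O(M/L^7)\cdot L^3s_{k+1}=\O(n/L^4).
\]
A node can otherwise be lost only by being sampled or failing a test on its own branch. This has probability at most $2L^{-4}$ per level. Summing over the levels proves (ii).

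\emph{Part (iii).} Suppose $u$ is a candidate on the branch of $x$, and the next bag is $B_z$. Since $u\preceq x$, either $u\in B_z$ or $u\prec z$. Thus $u$ is recorded in $H_z$, or is covered by Lemma~\ref{lem:split}(d). Its probability of being lost is at most $2L^{-4}$ per level, and recorded nodes are never lost.

\emph{Part (iv).} Now $\alpha=1-\nu<1$. A child that is output has at most $N_{K+1}$ candidates. Given a regular level-$K$ cluster and accurate estimates, the expected number of nodes it misleads is, by~\eqref{eq:outside}, at most
\[
\sum_z\min\{N_{K+1},N_K\pi^*(z)\}\le N_{K+1}\sum_z(M\pi^*(z))^\alpha
\le Rs_KM^{-\nu}L^3\Gamma=s_K/L^7.
\]
Index the clusters by their tops. Whether $x$ is the top of the level-$K$ cluster on its branch is determined by the history of that branch. We may therefore sum this conditional bound over $x$, and use $n_K\le4M^K$. The failure event in (i) contributes $n^{-\omega(1)}$.
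\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For $\gamma=0$, Lemma~\ref{lem:levels}(i) gives the query bound. By~\eqref{eq:K}, we have $N_K=L^{\O(1)}$, so each call to Algorithm~\ref{alg:finish} takes $n^{o(1)}$ time. All other steps take polynomial time.

Suppose that $x$ arrives and is not misled. On the event in Lemma~\ref{lem:levels}(i), it receives the proposal of its own level-$K$ cluster. For this cluster $H\subseteq A(x)$, and hence
\begin{equation}\label{eq:error}
|(H\cup F_x)\sd A(x)|\le|A(x)\setminus(H\cup C)|+|F_x\sd(A(x)\cap C)|.
\end{equation}
By Lemma~\ref{lem:levels}(iii), the first term contributes $\O(|A(x)|/L^3)$ in expectation. The entries in $C\times C$ are unexposed when the branch reaches this cluster. By Lemma~\ref{lem:finish}, the second term is $\O(\ln^2L)$ except with probability $N_K^{-3}\le L^{-3}$. We combine these exceptional events by a union bound, so it does not matter that the last split reads the same entries.

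The degree bound implies that all but $\O(\sqrt n)$ nodes have at least $\frac12\log_bn$ ancestors. Divide~\eqref{eq:error} by $|A(x)|$ for these nodes, and charge loss $1$ in every exceptional case. Lemma~\ref{lem:levels}(ii) and (iv) give expected loss $\O(\ln^2L/L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:impossible}}

Both lower bounds use the following random tree, a bounded-degree version of the parallel chains of~\cite{WH}. Fix a complete $b$-ary \emph{top tree} of height $h$ with $m=b^h$ leaves, and let $X$ consist of the remaining nodes. Each $x\in X$ independently picks a uniform leaf $\sigma(x)$. The nodes that pick a given leaf form a chain below it, in the order of their names. For a leaf $\ell$ of the top tree, put
\[
\Lambda_x(\ell)=\prod_{u\preceq\ell}\exp\big(\lambda(2\Qn(u,x)-1)\big).
\]
This is the likelihood ratio of the top-tree entries of column $x$ when $\sigma(x)=\ell$, against independent Bernoulli$(\varepsilon)$ entries. A factor has mean $1$ if $u\not\preceq x$. Its logarithm has mean $\kappa\ln b$ if $u\preceq x$.

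\begin{proof}
Choose the largest $h$ with $m\le n/4$, so that $|X|\ge n/2$ and $m=\Omega(n)$. Each $x\in X$ is alone in its chain with probability $\Omega(1)$. Put $\eta=(1-\kappa)/4$. It suffices to show that
\begin{equation}\label{eq:alone}
\P[x\text{ is alone and }J(A(x),\Ah(x))\le\eta]=o(1).
\end{equation}

Condition on the algorithm's coins and on $\sigma(y)$ for all $y\ne x$. Let $\P_0$ be the law of the table when $x$ is incomparable with every other node. For an unoccupied leaf $\ell$, the law given $\sigma(x)=\ell$ has density $\Lambda_x(\ell)$ with respect to $\P_0$. Under that law, $\Lambda_x(\ell)\le m^{\kappa+\eta}$ with probability $1-o(1)$.

Write $A_\ell=A(\ell)\cup\{x\}$. If the lowest common ancestor of two leaves is $j$ levels above them, then $J(A_\ell,A_{\ell'})\ge j/(h+1)$. By the triangle inequality, any one output is within distance $\eta$ of at most $b^{2\eta(h+1)}\le bm^{2\eta}$ sets $A_\ell$. Changing measure to $\P_0$, we bound the probability in~\eqref{eq:alone} by
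\[
o(1)+\frac{m^{\kappa+\eta}}{m}\sum_\ell\P_0[J(A_\ell,\Ah(x))\le\eta]
\le o(1)+bm^{\kappa+3\eta-1}=o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

\begin{proof}
As $\gamma$ decreases to $1-\kappa$, the exponent $1+3\gamma/(1+\gamma)$ tends to $(5-4\kappa)/(2-\kappa)$. Lemma~\ref{lem:levels}(i) therefore gives the query bound for a suitable $\gamma$. The time is dominated by Algorithm~\ref{alg:finish}.

We claim that the score of every proposal $F=H\cup F_x$ estimates
\[
|F\cap A(x)|-|F\setminus A(x)|=|A(x)|-|F\sd A(x)|
\]
within $\O(L^2+|F|/L)$. Condition on a branch up to a regular level-$K$ cluster, and fix any $x\in C$, whether or not $x\in B$. Recall that $H$ and $C$ are disjoint. Except with probability $\O(n^{-3})$, the sources of error are bounded as follows.
\begin{itemize}
\item Lemma~\ref{lem:finish} gives $|F_x\sd(A(x)\cap C)|=\O(L^2)$.
\item The branch has used $\O(K\ln M\cdot L)=\O(L^2)$ signposts. All other entries $(u,x)$ with $u\in H$ are unexposed. By Hoeffding's inequality, $\sum_{u\in H}(2Y_{\{u\}}(x)-1)$ differs from $|H\cap A(x)|-|H\setminus A(x)|$ by $\O(L^2+\sqrt{L|H|})=\O(L^2+|H|/L)$.
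\item The sample estimate $|H|\overline Y$ differs from that sum by $\O(|H|/L)$, again by Hoeffding's inequality.
\end{itemize}
A union bound over the branches and candidates proves the claim with probability $1-\O(1/n)$.

Let $x$ arrive, let $F^*$ be the proposal of its own cluster, and let $F$ be the selected proposal. Comparing their scores gives
\[
|F\sd A(x)|\le|F^*\sd A(x)|+\O\big(L^2+(|F|+|F^*|)/L\big).
\]
Use $|F|\le|A(x)|+|F\sd A(x)|$ and the same bound for $F^*$. After rearranging,
\[
|F\sd A(x)|=\O\big(|F^*\sd A(x)|+L^2+|A(x)|/L\big).
\]
By~\eqref{eq:error} and Lemma~\ref{lem:levels}(iii), the right-hand side contributes $\O(L^2+|A(x)|/L)$ in expectation. Deepness and Lemma~\ref{lem:levels}(ii) now give expected loss $\O(1/L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $\zeta=\min\{2,3-2\kappa\}>1$. We may assume $\delta<\zeta-1$, and we set $\eta=\delta/6$. Use the random tree above with the largest $h$ such that $m\le n/L^5$. It is always deep, since at most $2m+mL^3$ nodes have fewer than $L^3$ ancestors. With overwhelming probability, all chains have length $\O(L^5)$.

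\emph{A stronger oracle.} Reveal the top tree, and the collection $\xi$ of all noisy entries with row in the top tree and column in $X$. Allow noiseless queries of the form ``is $\sigma(x)=\sigma(y)$?'' for distinct $x,y\in X$. One such query determines $Q(x,y)$, and entries with column in the top tree have known true values. The original algorithm can thus be simulated, with the remaining noise included in its coins.

At the end, for each $x\in X$ with $|\Ah(x)|\le L^6$, also compare $x$ with all other members of $\Ah(x)\cap X$. The expected number of queries is now at most $2n^{\zeta-6\eta}$. Call a chain \emph{discovered} if a query between two of its nodes is asked. We will show that the expected number of discovered chains is $o(m)$.

This suffices, because those chains then contain $o(n)$ nodes in expectation. For $x$ in any other chain, either $|\Ah(x)|>L^6$ while $|A(x)|=\O(L^5)$, or $|\Ah(x)\cap A(x)|\le h+2$. If $|A(x)|\ge L^3$, both cases give $J(A(x),\Ah(x))=1-o(1)$.

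\emph{Most pairs in a chain look unlikely to match.} Given $\xi$, the variables $\sigma(x)$ are independent, with laws $p_x(\ell)=\Lambda_x(\ell)/\sum_{\ell'}\Lambda_x(\ell')$. The conditional probability of a match is
\begin{equation}\label{eq:match}
\chi_{xy}=\frac{\sum_\ell\Lambda_x(\ell)\Lambda_y(\ell)}{\big(\sum_\ell\Lambda_x(\ell)\big)\big(\sum_\ell\Lambda_y(\ell)\big)}.
\end{equation}
Let $\chi=m^{1-\zeta+5\eta}$, and call the pair \emph{exceptional} if $\chi_{xy}>\chi$. We claim that
\begin{equation}\label{eq:exceptional}
\P[\chi_{xy}>\chi\mid\sigma(x)=\sigma(y)]\le m^{-\Omega(1)}.
\end{equation}

Under this conditioning $\sigma(x)$ is still uniform. Thus $\frac1m\sum_\ell\Lambda_x(\ell)$ is the density of the revealed part of column $x$ with respect to Bernoulli$(\varepsilon)$ entries. A density is below $m^{-\eta}$ with probability at most $m^{-\eta}$ under its own law. So the denominator of~\eqref{eq:match} is at least $m^{2-2\eta}$, except with probability $2m^{-\eta}$.

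For the numerator, fix the common leaf and its root path $u_0,\dots,u_h$. Let $G_j$ be the product of the likelihood factors of $u_0,\dots,u_j$ in both columns. By Hoeffding's inequality, $G_j\le b^{2\kappa j}m^\eta$ for every $j$, except with probability $m^{-\Omega(1)}$. Condition on such values. At most $b^{h-j}$ leaves have $u_j$ as their lowest ancestor on this path, and factors off the path are independent with mean $1$. The numerator therefore has conditional mean at most
\[
\sum_{j=0}^hb^{h-j}b^{2\kappa j}m^\eta\le(h+1)m^{\max\{1,2\kappa\}+\eta}=(h+1)m^{3-\zeta+\eta}.
\]
By Markov's inequality, it is at most $m^{3-\zeta+3\eta}$ except with probability $m^{-\Omega(1)}$. This proves~\eqref{eq:exceptional}. The expected number of chains containing an exceptional pair is consequently at most $(n^2/m)\,m^{-\Omega(1)}=o(m)$.

\emph{Negative answers rarely exhaust a node.} At any time, let $E_x$ be the set of leaves $\sigma(y)$ of the nodes $y$ already compared with $x$. Call $x$ \emph{exhausted} if, at some time before it has received a positive answer, $p_x(E_x)>1-L^{-6}$.

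Condition on $\xi$, the coins, and all $\sigma(y)$ with $y\ne x$. Run the algorithm while answering every query involving $x$ negatively, until $p_x(E_x)$ first exceeds $1-L^{-6}$. This run does not depend on $\sigma(x)$. In the real run, $x$ can be exhausted only if that time is reached and $\sigma(x)\notin E_x$ then. This has probability at most $L^{-6}$. The expected number of exhausted nodes is at most $n/L^6=o(m)$.

\emph{First matches are expensive.} Let $\mathcal M_{xy}$ be the event that the pair $\{x,y\}$ is not exceptional, is queried before either node is exhausted, and gives the first positive answer for both. Condition on $\xi$, the coins, and the leaves of all other nodes. Run the algorithm while answering every query involving $x$ or $y$ negatively, until it asks $\{x,y\}$, exhausts one of them, or halts.

The event $\mathcal M_{xy}$ is possible only if this run asks $\{x,y\}$ and $\chi_{xy}\le\chi$. In that case, the real run also asks $\{x,y\}$ whenever $\sigma(x)\notin E_x$ and $\sigma(y)\notin E_y$, with the sets taken just before that query. By independence, this has conditional probability at least $L^{-12}$. The conditional probability of $\mathcal M_{xy}$ is at most $\chi$. Averaging over the conditioning gives
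\[
\P[\mathcal M_{xy}]\le\chi L^{12}\,\P[\{x,y\}\text{ is queried}].
\]
Summing over all pairs, and recalling that $n=\Theta(mL^5)$, we obtain
\[
\sum_{\{x,y\}}\P[\mathcal M_{xy}]\le2\chi L^{12}n^{\zeta-6\eta}=m^{1-\eta}L^{\O(1)}=o(m).
\]

The first query inside a discovered chain gives an event $\mathcal M_{xy}$, unless the chain contains an exceptional pair or an exhausted node. Each of the three possibilities accounts for $o(m)$ chains in expectation. The expected loss over the random tree is therefore $1-o(1)$, and the same holds for some tree in its support.
\end{proof}

\end{document}
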